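# Gaussian reduction of the two-sample problem for high-dimensional means under mixing

Claude

*Autonomous unpublished manuscript*

## Summary

Much of the sharp theory for high-dimensional means concerns one Gaussian observation with known covariance. We determine when two samples from unknown distributions can be converted into such an observation with no asymptotic loss of efficiency. We assume comparable sample sizes, covariance eigenvalues bounded away from zero and infinity, geometric $\alpha$-mixing along the $p$ coordinates, and marginal tails of order $\exp(-x^a)$. We construct a randomized estimator of the mean difference and report a covariance matrix with it. Up to a vanishing error in total variation, the estimator is normal with the true mean and the reported covariance, and that covariance is at most $1+\epsilon$ times the covariance of the sample mean difference. With total sample size $n$, such a reduction exists uniformly over the class for every $\epsilon>0$ if and only if $(\log p)^{2+2/a}=o(n)$. The threshold is thus $\log p=o(n^{1/3})$ for sub-Gaussian coordinates and $\log p=o(n^{1/2})$ for bounded ones. Below it, Gaussian tests, confidence sets and minimax bounds for bounded losses carry over to non-Gaussian data with unknown covariance.

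*Some key words*: Comparison of experiments; Edgeworth expansion; Strong mixing; Sum-of-powers test; Total variation.

## 1. Introduction

Xu et al. (2016) compared two high-dimensional means by combining the statistics $L(\gamma)=\sum_j(\bar X_1^{(j)}-\bar X_2^{(j)})^\gamma$ over a finite set of powers, together with a maximum. Their data were genotypes, which are discrete and locally dependent, with unknown covariance. For such data each new statistic needs its own centring, variance formula and limit theorem. None of this would be necessary if one observed $Z\sim N(\delta,W)$, where $\delta$ is the mean difference and $W$ is known. Any statistic could then be calibrated by simulation, and the optimality theory of the Gaussian shift model would apply.

The sum-of-powers statistics themselves show that $\bar X_1-\bar X_2$ cannot serve as $Z$. Suppose that the coordinates in population $g$ are independent and identically distributed, with light tails and third central moment $m_g$. The null mean of $L(3)$ is $p(m_1/n_1^2-m_2/n_2^2)$, while its standard deviation has order $p^{1/2}n^{-3/2}$. Unless the skewness terms cancel, $L(3)$ separates $\bar X_1-\bar X_2$ from its Gaussian counterpart once $p/n\to\infty$. Adding Gaussian noise of comparable variance does not help.

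In this paper we show that a different statistic does serve as $Z$, even when $p$ is exponential in a power of $n$. For sub-Gaussian coordinates, our assumptions are implied by the covariance, mixing and moment conditions of Xu et al. (2016), read with uniform constants. Their requirement $\log p=o(n^{1/4})$ is relaxed to $\log p=o(n^{1/3})$. The conclusion holds in total variation, so it covers all measurable functions of the $p$-vector at once.

We also prove that the growth condition is necessary, whatever statistic is used, and we find the exact exponent for each tail index. The obstruction is a rare observation that is large on a run of about $\log p$ neighbouring coordinates. All proofs are in the Supplementary material at the end of the paper.

## 2. Some existing approaches

Let $\{X_{1i}\}_{i=1}^{n_1}$ and $\{X_{2i}\}_{i=1}^{n_2}$ be independent random samples in $\mathbb R^p$, with means $\mu_1,\mu_2$ and covariance matrices $\Sigma_1,\Sigma_2$. Put
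$$n=n_1+n_2,\qquad \delta=\mu_1-\mu_2,\qquad V=\Sigma_1/n_1+\Sigma_2/n_2 .$$
We write $v^{(j)}$ for a coordinate of $v$, $|v|$ for its Euclidean norm, and $u\cdot v=\sum_ju^{(j)}v^{(j)}$, without conjugation for complex vectors. Matrix inequalities are in the positive semidefinite order. The vector $G$ is standard normal, with density $\varphi$.

One approach derives a limit law for a chosen statistic. Examples are sums of squares (Chen & Qin, 2010), maxima (Cai et al., 2014), thresholded sums (Chen et al., 2019), and sums of powers or their $U$-statistic versions (Xu et al., 2016; He et al., 2021). High-dimensional central limit theorems allow exponentially large $p$, but apply to restricted classes of sets such as rectangles (Chernozhukov et al., 2017). Kunisky (2024) proved universality across noise channels for functions of low coordinate degree.

A second approach compares whole experiments (Le Cam, 1964; Nussbaum, 1996). Carter (2002) bounded the distance between a multinomial experiment with $p$ comparable cells and a normal experiment by a multiple of $pn^{-1/2}\log p$. Butucea et al. (2024) used a total variation central limit theorem whose dimension grows at a moderate polynomial rate.

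The closest work is on Markov kernels that turn one model into another coordinate by coordinate (Brennan et al., 2018; Lou et al., 2024). Lou et al. (2024) find a signed kernel with the correct expectation, discard its negative part, and sample by rejection. We follow that outline. Their source models are specified location families, whereas here the marginal laws and the dependence are both unknown. We are not aware of an earlier efficient reduction with $p\gg n$ for such a class, or of a matching impossibility result.

## 3. Main results

### 3·1. *The statistic*

For a list $x=(x_1,\ldots,x_M)$ of vectors in $\mathbb R^d$, define the signed density
$$K_x(z)=\Big\{\prod_{i=1}^M(1-x_i\cdot\nabla)\Big\}\varphi(z).$$
Integration by parts gives
$$\int e^{\zeta\cdot z}K_x(z)\,dz=e^{\zeta\cdot\zeta/2}\prod_{i=1}^M(1+x_i\cdot\zeta)\qquad(\zeta\in\mathbb C^d).\tag{1}$$
Under $K_x$, the Hermite polynomial of degree $\gamma$ in $z^{(j)}$ therefore integrates to $\sum x_{i_1}^{(j)}\cdots x_{i_\gamma}^{(j)}$, summed over distinct indices. So $K_x$ encodes, for all orders simultaneously, the unbiased sums of powers used by He et al. (2021).

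Given $h\in(0,1)$ and an integer $k\geqslant d$, call $x$ *admissible* if
$$\sum_ix_ix_i^{\mathrm T}\leqslant(1-h)I,\qquad \max_i|x_i|^2\leqslant c_*(h)/k.\tag{2}$$
Proposition 2 below supplies the constant $c_*(h)$ and, for admissible $x$, a probability density $K_x^\circ$ close to $K_x$.

The construction uses integers $H\geqslant4$ and $m\geqslant1$. We shall take $H$ to be a large constant and $m$ of order $\log(np)$. Put $h=1/(H+2)$ and $k=Hm$.

*Step* 1. Let $N=\lfloor\min(n_1,n_2)/H\rfloor$ and $b_g=\lfloor n_g/N\rfloor$. Using disjoint sets of observations, form $N$ vectors $Y_i$, each the mean of $b_1$ observations from the first sample minus the mean of $b_2$ from the second. Split them into $H+2$ batches of size $R=\lfloor N/(H+2)\rfloor$. Batch 0 is a pilot, with sample mean $\hat\mu$ and sample covariance $\hat\Sigma$, using divisor $R$.

*Step* 2. Define windows
$$w_l=\{j:(l-H)m<j\leqslant lm,\ 1\leqslant j\leqslant p\}\qquad(l=1,\ldots,\lceil p/m\rceil+H-1).$$
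Assign $w_l$ to batch $1+\{l\bmod(H+1)\}$. Every coordinate lies in $H$ windows, and windows in the same batch have at least $m$ coordinates between them. A subscript $w$ denotes restriction to a window.

*Step* 3. Put $\lambda=(1-1/H)R$ and $W_w=(1+4/H)\hat\Sigma_w/\lambda$. For each window draw a fresh $M\sim\text{Poisson}(\lambda)$. From the first $M$ vectors of its batch form
$$x_i=W_w^{-1/2}(Y_i-\hat\mu)_w/\lambda .$$
If $M\leqslant R$ and $x$ is admissible, draw $\xi_w$ from $K_x^\circ$. Otherwise put $\xi_w=0$.

*Step* 4. Padding with zeros, report
$$\hat Z=H^{-1}\sum_w(\hat\mu_w+W_w^{1/2}\xi_w),\qquad \hat W=H^{-2}\sum_wW_w.\tag{3}$$
If some $\hat\Sigma_w$ is singular, report $(0,I)$ instead.

### 3·2. *Asymptotic theory*

Fix $B\geqslant2$, $\rho\in(0,1)$ and $a\in(0,\infty]$. We assume throughout that $B^{-1}\leqslant n_1/n_2\leqslant B$. Let $\mathcal P$ be the class of pairs of distributions that satisfy the following conditions for $g=1,2$.

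*Condition* 1 (Covariance). We have $B^{-1}I\leqslant\Sigma_g\leqslant BI$.

*Condition* 2 (Mixing). For all $t,s\geqslant1$, every event $A_1$ determined by $\{X_{g1}^{(j)}:j\leqslant t\}$ and every event $A_2$ determined by $\{X_{g1}^{(j)}:j\geqslant t+s\}$,
$$|\mathrm{pr}(A_1\cap A_2)-\mathrm{pr}(A_1)\mathrm{pr}(A_2)|\leqslant B\rho^s .$$

*Condition* 3 (Tails). For all $j$ and all $x>1$, $\mathrm{pr}(|X_{g1}^{(j)}-\mu_g^{(j)}|>Bx)\leqslant\exp(-x^a)$. For $a=\infty$ this means $|X_{g1}^{(j)}-\mu_g^{(j)}|\leqslant B$.

*Remark* 1. The means are unrestricted, the two populations may differ in covariance and shape, and neither stationarity nor a density is assumed. Sub-Gaussian coordinates correspond to $a=2$ and genotypes to $a=\infty$.

Two propositions underlie the construction. The first says that the signed density is exactly Gaussian on average. Its first identity is a form of the Poisson estimator of an exponential (e.g., Beskos et al., 2006).

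PROPOSITION 1. *Let $x_1,x_2,\ldots$ be independent and identically distributed bounded vectors with mean $\theta$, and let $M\sim\mathrm{Poisson}(\lambda)$ be independent of them. If $S=\lambda E(x_1x_1^{\mathrm T})<I$, then $x=(x_1,\ldots,x_M)$ satisfies*
$$E(K_x)=\varphi(\cdot-\lambda\theta),\qquad E\int\frac{K_x(z)^2}{\varphi(z-\lambda\theta)}\,dz=\frac1{\det(I-S)}.$$

The second says that the negative part is exponentially small.

PROPOSITION 2. *For each $h\in(0,1)$ there is $c_*(h)>0$ with the following property. If $k\geqslant d$ and (2) holds, there is a probability density $K_x^\circ$, measurable in $x$, with $\|K_x-K_x^\circ\|_1\leqslant8e^{-2k}$. It can be sampled in at most $(M+1)C^k$ expected operations, where $C$ is an absolute constant.*

Operations here are real arithmetic, matrix square roots and draws from standard distributions. The difficulty in Proposition 2 is that the ratio of $K_x$ to the matching normal density need not be close to one, so positivity does not follow from a small Edgeworth correction. We control the logarithm of the Edgeworth series up to order $k$ instead.

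Put $\kappa=2+2/a$, with $\kappa=2$ when $a=\infty$.

THEOREM 1. *For every $\epsilon\in(0,1]$ and $D\geqslant1$ there are $c,C>0$, depending only on $(B,\rho,a,\epsilon,D)$, such that the following holds whenever $\{\log(np)\}^\kappa\leqslant cn$. One can choose $H$ and $m$ so that, for every $P\in\mathcal P$, the statistic (3) satisfies*
$$d_{\mathrm{TV}}\big\{(\hat Z,\hat W),\ (\delta+W^{1/2}G,\ W)\big\}\leqslant(np)^{-D}\tag{4}$$
*for some random matrix $W$, independent of $G$, with $0<W\leqslant(1+\epsilon)V$. The statistic takes at most $(np)^C$ expected operations to compute.*

To state the converse, consider any randomized statistic $(\hat Z,\hat W)$. Define its error at $P$ as the infimum of the left-hand side of (4) over random matrices $W$, independent of $G$, with $0<W\leqslant(1+\epsilon)V$. Let $\Delta_n(\epsilon)$ be the infimum, over all such statistics, of the supremum of the error over $\mathcal P$.

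THEOREM 2. *Let $n\to\infty$.*

(i) *If $\liminf(\log p)^\kappa/n>0$, then $\Delta_n(\epsilon)\to1$ for some $\epsilon>0$.*

(ii) *If $(\log p)^\kappa/n\to\infty$, then $\Delta_n(\epsilon)\to1$ for every fixed $\epsilon>0$, however large.*

Applying Theorem 1, and Theorem 2(i) along subsequences, gives the threshold.

COROLLARY 1. *For the class defined by Conditions 1–3, $\Delta_n(\epsilon)\to0$ for every $\epsilon>0$ if and only if $(\log p)^{2+2/a}=o(n)$.*

*Remark* 2. The exponent has three sources. An event whose probability is a small power of $1/p$ can involve about $\log p$ neighbouring coordinates. Each of them can have squared size $(\log p)^{2/a}$. Concealing such an observation in Gaussian noise, with error polynomially small in $p$, costs one more factor of $\log p$.

*Remark* 3. Theorem 2 concerns reduction of the entire vector, and particular tests may remain valid beyond the threshold. Its proof uses only covariance matrices equal to $I+o(1)$ in operator norm and, when $a=\infty$, only binary data.

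### 3·3. *Power and risk*

Let $\phi(z,W)\in[0,1]$ be any measurable test, with Gaussian power function $\pi(\delta,W)=E\{\phi(\delta+W^{1/2}G,W)\}$ for fixed $W$. Under the assumptions of Theorem 1, (4) gives
$$|E\{\phi(\hat Z,\hat W)\}-E\{\pi(\delta,W)\}|\leqslant(np)^{-D},\qquad W\leqslant(1+\epsilon)V.$$
Hence a test with Gaussian level $\alpha$ for each known covariance has level at most $\alpha+(np)^{-D}$ over $\mathcal P$, for a simple or composite null hypothesis about $\delta$. For example, the adaptive sum-of-powers test can be applied to $\hat Z$ with any set of powers, including a growing one, and calibrated from $N(0,\hat W)$. The bound remains informative at levels polynomially small in $p$. Coverage probabilities and false discovery rates transfer in the same way.

Optimality transfers too. Fix a set $\Theta\subset\mathbb R^p$, an action space, and a loss with values in $[0,1]$ that depends on $\delta$ and the action. Let $\mathcal R(W)$ be the minimax risk over $\delta\in\Theta$, among randomized rules, when one observes $N(\delta,W)$ with $W$ known.

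COROLLARY 2. *Under the assumptions of Theorem 1, with a smaller $c$, there is one rule whose risk at every $P\in\mathcal P$ with $\delta\in\Theta$ is at most $\mathcal R\{(1+\epsilon)V\}+2(np)^{-D}$.*

For normal data, no rule has maximum risk below $\mathcal R(V)$, even if it knows $\Sigma_1$ and $\Sigma_2$. Indeed $\bar X_1-\bar X_2$ is sufficient in the submodel $\mu_1=\Sigma_1V^{-1}\delta/n_1$, $\mu_2=-\Sigma_2V^{-1}\delta/n_2$. Thus, below the threshold, non-normality and unknown covariance together cost at most a factor $1+\epsilon$ in sample size, for every bounded-loss problem about $\delta$. This includes detection against arbitrary sets of directions, whose Gaussian radius was found up to constants by Zheng & Wang (2026).

*Remark* 4. The reduction is randomized, and it runs in one direction only: a particular non-Gaussian model may be more informative than the Gaussian one. The constants, including the exponent in the running time, have not been optimized. We make no claim about performance at moderate sample sizes.

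## Supplementary material

### S1. *Standard tools*

We use Hoeffding's inequality, the bound $\mathrm{pr}(|G|>d^{1/2}+t)\leqslant e^{-t^2/2}$ in $\mathbb R^d$, and the following results.

(a) If $\int g^2/\varphi<\infty$ and $\int e^{\zeta\cdot z}g(z)\,dz=e^{\zeta\cdot\zeta/2}\mathcal B(\zeta)$, then $\int g^2/\varphi=E|\mathcal B(\zeta)|^2$, where $\zeta$ is standard complex normal with $E|\zeta^{(j)}|^2=1$ (Bargmann, 1961). Also $E\exp(\zeta^*S\zeta)=1/\det(I-S)$ for $0\leqslant S<I$.

(b) Let $A_i$ be independent centred symmetric $d\times d$ matrices with $\|A_i\|\leqslant b$ and $\|\sum EA_i^2\|\leqslant v$. Then $\mathrm{pr}(\|\sum A_i\|\geqslant t)\leqslant2d\exp\{-t^2/(2v+2bt/3)\}$ (Tropp, 2012).

(c) If $U_1,U_2$ are measurable with respect to $\sigma$-fields with strong mixing coefficient $\alpha$, then $|\mathrm{cov}(U_1,U_2)|$ is at most $4\alpha\|U_1\|_\infty\|U_2\|_\infty$ and at most $8\alpha^{1/2}\|U_1\|_4\|U_2\|_4$ (Doukhan, 1994, § 1.2.2).

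(d) Let $g$ be holomorphic near the disc $|t|\leqslant r$, with $|g|\leqslant U$ on the disc and $|g|\leqslant u\leqslant U$ on $[-r,r]$. Then $|g|\leqslant u^{1/3}U^{2/3}$ for $|t|\leqslant r/2$. This is the two-constants theorem (Ransford, 1995, § 4.3) on each half-disc, where the diameter has harmonic measure at least $1-(4/\pi)\arctan(1/2)>1/3$ at those points.

### S2. *Proof of Proposition 1*

By (1), the function $K_x(\cdot+\lambda\theta)$ has transform $\mathcal B(\zeta)=e^{-\lambda\theta\cdot\zeta}\prod_i(1+x_i\cdot\zeta)$ in (a). For fixed $\zeta$, the Poisson generating function gives
$$E\{\mathcal B(\zeta)\}=1,\qquad E|\mathcal B(\zeta)|^2=\exp\{-2\lambda\,\mathrm{Re}(\theta\cdot\zeta)+\lambda(E|1+x_1\cdot\zeta|^2-1)\}=e^{\zeta^*S\zeta}.$$
The second identity of the proposition follows from (a). Hence $K_x(\cdot+\lambda\theta)$ is a square-integrable random element of $L^2(1/\varphi)$. Its mean has transform 1 and so equals $\varphi$. ∎

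### S3. *Proof of Proposition 2*

We choose constants in the order $A$, $A_1$, $c_*$, each depending only on $h$.

*Step* 1: *standardization and tails.* Put $S=\sum x_ix_i^{\mathrm T}$, $x_+=\sum x_i$ and $y_i=(I-S)^{-1/2}x_i$. Then
$$\sum y_iy_i^{\mathrm T}=(I-S)^{-1}-I\leqslant h^{-1}I,\qquad |y_i|\leqslant\sigma=\{c_*/(hk)\}^{1/2}.$$
Let $K$ be the image of $K_x$ under $z\mapsto(I-S)^{-1/2}(z-x_+)$. It suffices to approximate $K$. By (1), its Laplace transform is $e^{\zeta\cdot\zeta/2}\Psi(\zeta)$, where
$$\Psi(\zeta)=\prod_i(1+y_i\cdot\zeta)\exp\{-y_i\cdot\zeta+(y_i\cdot\zeta)^2/2\}.$$
For complex $u$ we have $|(1+u)e^{-u}|\leqslant e^{|u|^2/2}$. Thus $|\Psi(\zeta)|\leqslant\exp(|\mathrm{Re}\,\zeta|^2/h)$. This justifies Fourier inversion and a shift of contour, which give
$$K(z)=\varphi(z)\,E\{\Psi(z+\mathrm iG)\}\qquad(z\in\mathbb R^d).\tag{5}$$

The same scalar inequality and (a) give $\int K_x(\cdot+x_+)^2/\varphi\leqslant1/\det(I-S)\leqslant h^{-k}$. By the Cauchy–Schwarz inequality, for $A$ large enough,
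$$\int_{|z|>Ak^{1/2}}|K|\leqslant h^{-k/2}\,\mathrm{pr}\{|G|>A(hk)^{1/2}\}^{1/2}\leqslant e^{-2k}.\tag{6}$$

*Step* 2: *polynomial approximation.* For a formal power series in $s$, let $\mathcal T$ denote the sum of its coefficients of orders $0,\ldots,k$. Cauchy's estimate on $|s|=e^3$ shows that
$$\sum_{j\geqslant1}|g_j|e^{3j}\leqslant k\quad\Longrightarrow\quad\Big|\mathcal T\exp\Big(\sum_{j\geqslant1}g_js^j\Big)-\exp\Big(\sum_{j\geqslant1}g_j\Big)\Big|\leqslant e^{-2k}.\tag{7}$$
Define $Q_j(\zeta)=(-1)^{j+1}(j+2)^{-1}\sum_i(y_i\cdot\zeta)^{j+2}$. Then
$$|Q_j(\zeta)|\leqslant\frac{\sigma^j|\zeta|^{j+2}}{h(j+2)},\tag{8}$$
and $\Psi=\exp(\sum_{j\geqslant1}Q_j)$ when $\sigma|\zeta|<1$. Put
$$\Psi_k=\mathcal T\exp\Big(\sum_{j\geqslant1}Q_js^j\Big),\qquad F(z)=E\{\Psi_k(z+\mathrm iG)\}.$$
The function $F$ is a real polynomial of degree at most $3k$.

Fix a real $z$ with $|z|\leqslant Ak^{1/2}$, and write $\zeta=z+\mathrm iG$ and $\nu=\max(1,|\zeta|k^{-1/2})$. If $\sigma k^{1/2}\leqslant h/2$, then (8) gives $\sum_j|Q_j(\zeta)|\nu^{-3j}\leqslant k$. Cauchy's estimate on $|s|=\nu^{-3}$ then yields $|\Psi_k(\zeta)|\leqslant(k+1)e^k\nu^{3k}$. Also $|\Psi(\zeta)|\leqslant e^{A^2k/h}$, and $E(\nu^{6k})\leqslant(A+4)^{6k}$ because $d\leqslant k$. By the Cauchy–Schwarz inequality we can choose $A_1$ so that the event $|G|>A_1k^{1/2}$ contributes at most $e^{-2k}$ to $E|\Psi(\zeta)-\Psi_k(\zeta)|$.

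On the complementary event $|\zeta|\leqslant(A+A_1)k^{1/2}$. There (8) verifies the hypothesis of (7) once $c_*$ is small. By (5),
$$|K(z)/\varphi(z)-F(z)|\leqslant2e^{-2k}\qquad(|z|\leqslant Ak^{1/2}).\tag{9}$$

*Step* 3: *the logarithm of the series.* We use a Hamilton–Jacobi majorant, an idea from the theory of Mayer expansions (Brydges & Kennedy, 1987). Taking expectations coefficientwise, define real polynomials $u_j(t,z)$ by the formal identity
$$E\exp\Big\{\sum_{j\geqslant1}s^jQ_j(z+\mathrm it^{1/2}G)\Big\}=\exp\Big\{\sum_{j\geqslant1}s^ju_j(t,z)\Big\}.$$
The left-hand side solves $\partial_tf=-\nabla\cdot\nabla f/2$. Its logarithm therefore solves $\partial_tu=-(\nabla\cdot\nabla u+\nabla u\cdot\nabla u)/2$. Duhamel's formula gives, for $z\in\mathbb C^d$,
$$u_j(t,z)=EQ_j(z+\mathrm it^{1/2}G)-\frac12\sum_{l=1}^{j-1}\int_0^tE(\nabla u_l\cdot\nabla u_{j-l})\{v,z+\mathrm i(t-v)^{1/2}G\}\,dv.\tag{10}$$

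Let $N_t(z)=\{|z|^2+2k(1+t)\}^{1/2}$ and $2\leqslant q\leqslant k+2$. Half the Laplacian of $N_t^q$ in the imaginary part of $z$ is at most $(q/2)(d+q-2)N_t^{q-2}$. This is at most $qkN_t^{q-2}=\partial_tN_t^q$. Itô's formula gives
$$E[N_v\{z+\mathrm i(t-v)^{1/2}G\}^q]\leqslant N_t(z)^q\qquad(0\leqslant v\leqslant t).\tag{11}$$
With $c_0=1/50$ and $\beta=9\sigma/(c_0h)$, we claim that
$$|u_j(t,z)|\leqslant c_0(j+2)^{-3}(\beta e^t)^jN_t(z)^{j+2}\qquad(1\leqslant j\leqslant k,\ t\geqslant0,\ z\in\mathbb C^d).\tag{12}$$

We argue by induction on $j$. By (8), (11) and $(j+2)^2\leqslant9^j$, the first term in (10) has modulus at most $c_0(j+2)^{-3}\beta^jN_t^{j+2}$. Suppose that (12) holds for $l<j$. Since $N_t$ is 1-Lipschitz, Cauchy's estimate with radius $N_t/(l+2)$ gives
$$|\nabla u_l|\leqslant ec_0(l+2)^{-2}(\beta e^t)^lN_t^{l+1}.$$
We also have
$$\sum_{l=1}^{j-1}\frac1{(l+2)^2(j-l+2)^2}\leqslant\frac4{(j+2)^2},\qquad\int_0^te^{jv}\,dv\leqslant\frac{3(e^{jt}-1)}{j+2}.$$
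By (11), the second term in (10) has modulus at most $6e^2c_0^2(j+2)^{-3}\beta^j(e^{jt}-1)N_t^{j+2}$. As $6e^2c_0<1$, this proves (12).

*Step* 4: *positivity and sampling.* For real $|z|\leqslant Ak^{1/2}$, (12) gives $|u_j(1,z)|\leqslant C_hk(C_hc_*^{1/2})^j$ for $j\leqslant k$, where $C_h$ depends only on $h$. By definition, $F=\mathcal T\exp\{\sum_{j\leqslant k}s^ju_j(1,\cdot)\}$. For small $c_*$, (7) shows that $F(z)$ is within $e^{-2k}$ of $\exp\{\sum_{j\leqslant k}u_j(1,z)\}$, which lies in $(0,e^k]$. Hence $-e^{-2k}\leqslant F\leqslant2e^k$ on the ball.

By (6) and (9), the nonnegative function $\varphi(z)\max\{F(z),0\}I(|z|\leqslant Ak^{1/2})$ is within $4e^{-2k}$ of $K$ in $L^1$. Since $\int K=1$, normalizing it at most doubles this distance. Undoing the affine map defines $K_x^\circ$.

A polynomial of degree $3k$ in $d\leqslant k$ variables has at most $16^k$ coefficients, so $F$ can be computed in $(M+1)C^k$ operations. Rejection sampling from $\varphi$ needs $O(e^k)$ proposals on average. ∎

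### S4. *Proof of Theorem 1*

Put $\ell=\log(np)$, $A=(2D+10)\max\{1,1/\log(1/\rho)\}$ and $m=\lceil A\ell\rceil$. Constants $C_0$ depend only on $(B,\rho,a)$. Constants $C$ and $c'$ may also depend on $H$ and $D$, but not on $c$. Taking $c$ small forces $n$ to be large.

*Step* 1: *truncation.* For the analysis only, clip each $X_{gi}^{(j)}-\mu_g^{(j)}$ at $\pm B(A\ell)^{1/a}$. The data change with probability at most $npe^{-A\ell}$. Fourth central moments are bounded by $C_0$, so each mean and each covariance entry changes by at most $C_0e^{-A\ell/2}$. Condition 2 is preserved. The new covariance eigenvalues lie in $[1/(2B),2B]$, and the new $V$ is at most $1+1/H$ times the old one.

For any $W\geqslant c'I/n$, the change in $\delta$ moves $N(\delta,W)$ by at most $C(np)^{1/2}e^{-A\ell/2}$ in total variation. Our comparison matrix will satisfy this lower bound. We may therefore work with the clipped data and their parameters, at a cost of $C(np)^{-D-1}$.

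Now $|Y_i^{(j)}-\delta^{(j)}|\leqslant T=4B(A\ell)^{1/a}$. The covariance $\Sigma=\Sigma_1/b_1+\Sigma_2/b_2$ of $Y_i$ satisfies $c'I\leqslant\Sigma\leqslant CI$ and $\Sigma/N\leqslant(1+1/H)V$. The quantity
$$\tau=kT^2\ell/n\leqslant C\ell^\kappa/n\leqslant Cc$$
can be made as small as we wish.

*Step* 2: *the pilot.* Each window has at most $k$ coordinates. By Hoeffding's inequality and (b), with probability at least $1-(np)^{-D-1}$, all windows satisfy
$$|\hat\mu_w-\delta_w|^2\leqslant C\tau,\qquad\|\hat\Sigma_w-\Sigma_w\|\leqslant C\tau^{1/2}.\tag{13}$$
Condition from now on on a pilot for which (13) holds. Then $\hat W\geqslant c'I/n$ and $\hat\Sigma_w\leqslant(1+1/H)\Sigma_w$.

The matrix $H^{-1}\sum_w(\Sigma_g)_w$ is a tapered version of $\Sigma_g$, as in Cai et al. (2010). Its $(i,j)$ entry is that of $\Sigma_g$ multiplied by $(1-|\lceil i/m\rceil-\lceil j/m\rceil|/H)_+$. By (c), the $(i,j)$ entry of $\Sigma_g$ has modulus at most $C_0\rho^{|i-j|/2}$. Summing along rows shows that tapering changes $\Sigma_g$ by at most $C_0/H$ in operator norm. Since $H\lambda=(H-1)R$, it follows that
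$$\hat W\leqslant(1+C_0/H)\Sigma/N\leqslant(1+C_0/H)V,$$
with $C_0$ changing between occurrences. Fix $H$ so large that this is at most $1+\epsilon$ times the original $V$.

*Step* 3: *replacing the signed density.* Fix a window $w$. Extend its batch to an infinite independent and identically distributed sequence, so that $x=(x_1,\ldots,x_M)$ is defined even if $M>R$. Put $\theta=E(x_1)$, so that $\hat\mu_w+W_w^{1/2}\lambda\theta=\delta_w$. Because $(1-1/H)(1+4/H)\geqslant1+2/H=1/(1-2h)$, (13) gives, for small $\tau$,
$$|x_i|^2\leqslant C\tau/k,\qquad\lambda|\theta|^2\leqslant C\tau,\qquad R\,E(x_1x_1^{\mathrm T})\leqslant(1-3h/2)I.$$
In particular the second inequality in (2) always holds.

Let $\mathcal E$ be the event that $M>R$ or $x$ is not admissible. Apply (b) to $\sum_{i\leqslant R}x_ix_i^{\mathrm T}$, and use $\mathrm{pr}(M>R)\leqslant e^{-c'n}$. This gives $\mathrm{pr}(\mathcal E)\leqslant3ke^{-c'k/\tau}$. Proposition 1 gives $E\|K_x\|_1^2\leqslant h^{-k}$.

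Let $\mathcal K$ be the law from which $\xi_w$ is drawn, given the data and $M$, and let $\|\cdot\|_1$ also denote the variation norm of a measure. By Proposition 2 and the Cauchy–Schwarz inequality, for small $\tau$,
$$E\|\mathcal K-K_x\|_1\leqslant8e^{-2k}+\mathrm{pr}(\mathcal E)+\{h^{-k}\mathrm{pr}(\mathcal E)\}^{1/2}\leqslant9e^{-2k}.\tag{14}$$

*Step* 4: *dependence between windows.* Let $\mathcal G$ be generated by the coordinates of the observations in this extended batch up to the end of its preceding window, together with the randomization used for its earlier windows. For the first window of a batch, $\mathcal G$ is trivial. Put $\theta_i=E(x_i\mid\mathcal G)$. These vectors are independent and identically distributed with mean $\theta$. Applying (c) to each coordinate and its conditional expectation shows that $\Gamma=\lambda\,\mathrm{cov}(\theta_1)$ satisfies
$$\mathrm{tr}\,\Gamma\leqslant CkT^2\rho^m.$$

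The $x_i$ are independent given $\mathcal G$, and $K_x$ is affine in each $x_i$. Consequently
$$E(K_x\mid\mathcal G,M)=K_{(\theta_1,\ldots,\theta_M)},\qquad E(K_{(\theta_1,\ldots,\theta_M)}\mid M)=K_{(\theta,\ldots,\theta)}.$$
Only conditional means enter here, which is why strong mixing suffices.

Write $\|g\|_*^2=\int g^2/\varphi(\cdot-\lambda\theta)$, so that $\|g\|_1\leqslant\|g\|_*$. Jensen's inequality, orthogonality and Proposition 1 give
$$\begin{aligned}E\|E(K_x\mid\mathcal G)-\varphi(\cdot-\lambda\theta)\|_1^2&\leqslant E\|K_{(\theta_1,\ldots,\theta_M)}-K_{(\theta,\ldots,\theta)}\|_*^2\\&=\frac1{\det(I-\lambda\theta\theta^{\mathrm T}-\Gamma)}-\frac1{\det(I-\lambda\theta\theta^{\mathrm T})}\leqslant4\,\mathrm{tr}\,\Gamma .\end{aligned}$$
For the last inequality, differentiate along the segment between the two matrices and use $\lambda|\theta|^2+\mathrm{tr}\,\Gamma\leqslant1/2$.

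Combine this with (14) and $kT^2\leqslant n$. The conditional law of $\hat\mu_w+W_w^{1/2}\xi_w$ given $\mathcal G$ has expected total variation distance at most $C(np)^{-D-4}$ from $N(\delta_w,W_w)$.

*Step* 5: *assembly.* The distance between a joint law and a product law is at most the sum of the expected distances between the successive conditional laws and the corresponding factors. Earlier outputs of a batch are $\mathcal G$-measurable, and different batches are independent given the pilot. There are at most $p+H$ windows. Hence the window outputs are jointly within $C(np)^{-D-1}$ of independent $N(\delta_w,W_w)$ vectors. For such vectors, (3) has exactly the law $N(\delta,\hat W)$.

Take $W=\hat W$ when (13) holds, and take $W$ to be the original $V$ otherwise. The total error is at most $C(np)^{-D-1}\leqslant(np)^{-D}$. Since $k\leqslant C\ell$, Proposition 2 gives the bound on the running time. ∎

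### S5. *Proof of Theorem 2*

Notation in this proof is local. Fix $\Lambda>0$ such that $\ell=(\Lambda n)^{1/\kappa}\leqslant\log p$ for large $n$. In case (ii), $\Lambda$ may be arbitrarily large. We have $\log n=o(\ell)$ and $\ell=o(n)$. Suppose that, along a subsequence, some statistic has worst-case error bounded away from one. We derive a contradiction, for any $\epsilon$ in case (ii) and for small $\epsilon$ in case (i).

*Step* 1: *a subfamily.* Put $v=1/n_1+1/n_2$, $w=1+2\epsilon$ and
$$m=\Big\lfloor\frac{\ell}{32\log(1/\rho)}\Big\rfloor,\qquad T=(\ell/16)^{1/a},\qquad\eta_0=e^{-\ell/16},\qquad r=\frac{(\ell/w)^{1/2}}{100}.$$
Let $Q_s$ be the law of $m$ independent signs with mean $\tanh s$. For $\omega=(t,\eta)\in\Omega=[-r,r]\times[0,\eta_0]$, put
$$s_1=-\frac t{n_1(mv)^{1/2}},\qquad s_2=\frac t{n_2(mv)^{1/2}}.$$
On a block of $m$ coordinates, let an observation from the first population equal $(T,\ldots,T)$ with probability $\eta$, and otherwise have law $Q_{s_1}$. Let the second population have law $Q_{s_2}$. Use $J=\lfloor e^\ell/m\rfloor\geqslant e^{\ell/2}$ consecutive independent blocks, each with its own parameter $\omega_j$. Fill the remaining coordinates with independent symmetric signs.

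These distributions lie in $\mathcal P$ for large $n$:

- Since $s_g=O(n^{-1/2})$ and $\eta_0mT^2\to0$, both covariance matrices are $I+o(1)$ in operator norm, uniformly.
- The mixing coefficient vanishes at lags of at least $m$. At shorter lags it is at most $3\eta_0\leqslant\rho^m$, because each block is within $\eta_0$ of a product law.
- A coordinate deviates from its mean by at most 2, except with probability $\eta_0$, when it deviates by at most $2T$. For finite $a$ we have $\eta_0=e^{-T^a}$, and for $a=\infty$ we have $T=1$.

On this subfamily $(1+\epsilon)V\leqslant wvI$. Whenever $\hat W\leqslant wvI$, add independent $N(0,wvI-\hat W)$ noise to $\hat Z$. Then sum over each block and divide by $(mv)^{1/2}$. The resulting vector $(Z_1,\ldots,Z_J)$ has total variation distance bounded away from one from independent variables $Z_j^*\sim N\{\mu(\omega_j),w\}$, where
$$\mu(t,\eta)=(m/v)^{1/2}\{(1-\eta)\tanh s_1+\eta T-\tanh s_2\},\qquad|\mu(t,\eta)|\leqslant2r.$$

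*Step* 2: *one block must be reproduced very accurately.* Let $[z]$ be $z$ clipped at $\pm(w\ell)^{1/2}$, and put $f_t(z)=e^{t[z]}\leqslant e^{\ell/100}$. We claim that, for large $n$, some randomized statistic $Z$ of the data in a single block satisfies
$$\sup_{\omega\in\Omega}|E_\omega f_t(Z)-E_\omega f_t(Z^*)|\leqslant e^{-\ell/8},\qquad Z^*\sim N\{\mu(\omega),w\}.\tag{15}$$

Suppose not. We use the separation argument behind the randomization criterion of Le Cam (1964). The block data $\mathcal D$ take finitely many values, and the functions $\omega\mapsto E_\omega f_t(Z)$ form a convex subset of $C(\Omega)$. By the Hahn–Banach and Riesz theorems, there are a prior on $\Omega$ and a measurable sign $\varsigma(\omega)$ such that $g(\omega,z)=\varsigma(\omega)f_t(z)$ satisfies
$$E\{g(\omega,Z^*)\}\geqslant E\{U(\mathcal D)\}+e^{-\ell/8},\qquad U(\mathcal D)=\sup_zE\{g(\omega,z)\mid\mathcal D\}.$$

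Draw the $\omega_j$ independently from this prior. Since $e^{\ell/100}J^{-1/2}=o(e^{-\ell/8})$, Chebyshev's inequality gives
$$J^{-1}\sum_jg(\omega_j,Z_j^*)=E\{g(\omega,Z^*)\}+o_{\mathrm p}(e^{-\ell/8}).$$
Given all the data and $(Z_1,\ldots,Z_J)$, the $\omega_j$ are independent, each following its posterior given its own block. Two further applications of Chebyshev's inequality give
$$J^{-1}\sum_jg(\omega_j,Z_j)\leqslant J^{-1}\sum_jU(\mathcal D_j)+o_{\mathrm p}(e^{-\ell/8})=E\{U(\mathcal D)\}+o_{\mathrm p}(e^{-\ell/8}).$$
The joint laws of $(\omega_j,Z_j)_j$ and $(\omega_j,Z_j^*)_j$ are thus asymptotically singular. This contradicts Step 1 and proves (15).

*Step* 3: *inserting one exceptional observation.* Put
$$F(t,\eta)=E_\omega f_t(Z),\qquad F^*(t,\eta)=\exp\{t\mu(t,\eta)+wt^2/2\}.$$
Clipping changes $E(e^{tZ^*})$ by at most $[E(e^{2r|Z^*|})\,\mathrm{pr}\{|Z^*|>(w\ell)^{1/2}\}]^{1/2}\leqslant e^{-\ell/8}$. So $|F-F^*|\leqslant2e^{-\ell/8}$ on $\Omega$.

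The second derivatives of $F$ and $F^*$ in $\eta$ are $O(n^Ce^{\ell/100})$ for a constant $C$. For $F$ this follows by differentiating the product of $n_1$ mixtures. A difference quotient with step $\eta_0$ now gives
$$|\partial_\eta F(t,0)-\partial_\eta F^*(t,0)|\leqslant e^{-\ell/20}.$$

The quantity $F(t,0)+n_1^{-1}\partial_\eta F(t,0)$ is the expectation of $f_t(Z)$ in the following experiment. One uniformly chosen observation of the first sample is set to $(T,\ldots,T)$, and all other observations follow $Q_{s_1}$ or $Q_{s_2}$. Let $E_*$ denote expectation in this experiment at $t=0$. Let $S_g$ be the sum of the signs in the other observations of sample $g$, and put $S=(S_1/n_1-S_2/n_2)/(mv)^{1/2}$. The likelihood ratio of $t$ against 0 is $e^{-tS}/\chi(t)$, where
$$\chi(t)=(\cosh s_1)^{m(n_1-1)}(\cosh s_2)^{mn_2}\leqslant e^{t^2/2}.$$
Multiplying by $\chi(t)$, we obtain
$$|\Phi(t)-\Phi^*(t)|\leqslant e^{-\ell/25}\qquad(-r\leqslant t\leqslant r),\tag{16}$$
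where
$$\Phi(t)=E_*\{e^{t([Z]-S)}\},\qquad\Phi^*(t)=\Big\{1+bt\Big(1-\frac{\tanh s_1}T\Big)\Big\}\chi(t)F^*(t,0),\qquad b=\frac{T(m/v)^{1/2}}{n_1}.$$

The function $\Phi$ is the moment generating function of a bounded random variable. Moreover $b^2\asymp\Lambda/\ell$, with constants independent of $\Lambda$ and $\epsilon$. On any complex disc of radius $O(\ell^{1/2})$ we have $s_g=O(n^{-1/2})$, so
$$\log\chi(t)=t^2/2+O(m/n),\qquad t\mu(t,0)=-t^2+O(m/n).$$
On such a disc $\Phi^*$ is holomorphic and, uniformly,
$$\Phi^*(t)=\{1+bt+o(1)\}\exp\{\epsilon t^2+o(1)\}.\tag{17}$$
At $t_0=-2/b$ it follows that $\Phi^*(t_0)\leqslant-1/2$ for large $n$.

*Step* 4: *the contradiction.* In case (ii), choose $\Lambda$ so large that $|t_0|\leqslant r$. Then (16) contradicts $\Phi(t_0)>0$.

In case (i), take $\epsilon\leqslant1/2$. Then $|t_0|\leqslant C_1r$, with $C_1\geqslant1$ independent of $\epsilon$. By (16), (17) and $|\Phi(t)|\leqslant\Phi(\mathrm{Re}\,t)$, both functions are $O(e^{\epsilon r^2})$ on $|t|\leqslant r$. Since $r^2\leqslant\ell/10^4$, (d) gives
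$$|\Phi(t)-\Phi^*(t)|\leqslant e^{-\ell/100}\qquad(|t|\leqslant r/2).$$

Put $\gamma=1/\{200\log(2C_1)\}$, and let $k$ be an even integer with $|k-\gamma\ell|\leqslant1$. Let $\Phi_k$ and $\Phi_k^*$ be the Taylor polynomials of degree $k$ at zero. Cauchy's estimate gives
$$|\Phi_k(t_0)-\Phi_k^*(t_0)|\leqslant(k+1)(2C_1)^ke^{-\ell/100}\to0.$$
Cauchy's estimate on $|t|=2|t_0|$, with (17), gives
$$|\Phi_k^*(t_0)-\Phi^*(t_0)|=O(2^{-k}e^{4\epsilon t_0^2}).$$
This tends to zero if $\epsilon$ is fixed so small that $4\epsilon C_1^2<10^4\gamma\log2$. Hence $\Phi_k(t_0)<0$ for large $n$.

However, $\sum_{j\leqslant k}y^j/j!>0$ for every real $y$ when $k$ is even. Taking $y=t_0([Z]-S)$ and applying $E_*$ gives $\Phi_k(t_0)>0$, a contradiction. ∎

### S6. *Proof of Corollary 2*

Apply Theorem 1 with $\epsilon/3$. Enumerate the positive definite matrices with rational entries, and let $W'$ be the first with $\hat W\leqslant W'\leqslant(1+\epsilon/3)\hat W$. Add independent $N(0,W'-\hat W)$ noise to $\hat Z$. Then apply a Gaussian rule for covariance $W'$ whose maximum risk is within $(np)^{-D}$ of $\mathcal R(W')$. Only countably many rules are involved, so the procedure is measurable.

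Under the comparison law in (4), $W'\leqslant(1+\epsilon/3)^2V\leqslant(1+\epsilon)V$. The function $\mathcal R$ is nondecreasing, because noise can always be added. The result follows from (4). ∎
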